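\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\n}[1]{\Vert #1\Vert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jx}{\langle\xi\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title[Algebraic spatial decay under optimal Neumann control]{Algebraic spatial decay of perturbations in transport chains with optimal Neumann control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oppeneiger, Schaller and Worthmann showed that one gap condition characterizes domain-uniform stabilizability of a chain of transport equations under both Dirichlet and Neumann coupling. For Dirichlet coupling they observed that perturbations of optimal solutions decay exponentially in space. We show that, with the same $L^2$ cost, this decay does not extend to Neumann coupling, and we find the true rate. Let the horizon be infinite and the gaps between access points be bounded above and below. A compactly supported, piecewise $H^2$ initial perturbation then has an effect of order at most $n^{-3/2}$ on the $n$-th subsystem, uniformly in the number of subsystems, and the exponent is sharp. On the infinite chain, every nonzero piecewise smooth perturbation of compact support decays at an algebraic rate. If the access points are also equidistant, this rate is exactly $n^{-3/2}$ for every nonzero piecewise $H^2$ perturbation of compact support, and we identify the leading constant.
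\end{abstract}

\maketitle

\section{Introduction}

Many optimal control problems are robust in the sense that a localized perturbation has an exponentially small effect far from its source. Such estimates are known for graph-structured optimization~\cite{Shin}, for networked control systems~\cite{GS,ZM} and for partial differential equations~\cite{GSW,GOSW}. For evolution equations they rest on stabilizability and detectability with constants independent of the size of the domain.

Oppeneiger, Schaller and Worthmann~\cite{OSW} studied these hypotheses for a chain of transport equations controlled at uniformly separated access points. They showed that the chain is domain-uniformly stabilizable if and only if the gaps between the access points are bounded. The criterion is the same for Dirichlet coupling, with state space $L^2$, and for Neumann coupling, with a piecewise $H^1$ state space \cite[Theorems 2 and 4]{OSW}. For Dirichlet coupling, their simulations show exponential spatial decay when the $L^2$ norms of state and control are minimized. It is natural to expect the same for Neumann coupling.

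In this paper we show that this extension is false. We keep the cost of~\cite{OSW}, impose Neumann coupling and assume bounded gaps. Let $E_n$ be the space-time $L^2$ norm of the optimal state in the $n$-th subsystem, for an infinite horizon and a compactly supported, piecewise $H^2$ initial value. We prove $E_n\le Cn^{-3/2}$ uniformly in the number of subsystems. On the infinite chain with constant gap $\ell$, velocity $c$ and control weight $\alpha$, we prove that \emph{every} such nonzero initial value satisfies
\begin{equation}\label{eq:intro}
\lim_{n\to\infty}n^3E_n^2=\frac{\alpha^{3/2}}{4\pi c\sqrt{\ell}}\sum_{k\ge1}\kappa_k^2>0 .
\end{equation}
Here $\kappa_k$ is the amount by which the initial value and the optimal control violate the $k$-th coupling condition at time zero. For irregular gaps, the exponent $3/2$ is still attained, and every nonzero piecewise smooth initial value of compact support has an exact algebraic rate on the infinite chain. No statement of~\cite{OSW} is contradicted: the cost sees the state in a norm weaker than $H^1$, and detectability of the Neumann chain is not asserted there.

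We know of two related kinds of results. Zhang, Li and Li~\cite{ZLL} give a numerical example of a finite-dimensional network whose optimal gain is not exponentially localized; it violates their stabilizability assumption. Han and Zuazua~\cite{HZ} prove polynomial upper bounds \emph{in time} for weakly observable hyperbolic problems, with rates that improve with the smoothness of the data; see also~\cite{ZT}. In contrast, \eqref{eq:intro} is an exact rate in space. It holds for each individual perturbation, and additional smoothness does not improve it. We are not aware of an earlier spatial decay estimate, from above or below, for the optimally controlled Neumann chain.

Section~\ref{Sec:Problem} formulates the problem. Section~\ref{Sec:General} derives a solution formula and the decay rates for general access points. Section~\ref{Sec:Equi} proves \eqref{eq:intro}. In Section~\ref{Sec:Example} we pass to finite domains and horizons and revisit the example of~\cite{OSW}.

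\section{Problem Statement}\label{Sec:Problem}

Let $0=a_0<a_1<\dots$, $\Omega_n:=(a_{n-1},a_n)$ and $l_n:=|\Omega_n|$. Throughout we assume
\[
0<\Delta\le l_n\le L_0<\infty\qquad\text{for all } n\in\N ,
\]
which is the stabilizable case of~\cite{OSW}. For $N\in\N\cup\{\infty\}$, $T\in(0,\infty]$ and $\alpha>0$ we minimize
\begin{equation}\label{eq:cost}
\frac12\sum_{n=1}^N\int_0^T\n{x_n(\cdot,t)}_{L^2(\Omega_n)}^2+\alpha\,u_n(t)^2\dd t
\end{equation}
over square integrable controls, subject to
\begin{subequations}\label{eq:chain}
\begin{align}
\partial_tx_n&=-c\,\partial_\omega x_n\quad\text{on }\Omega_n\times(0,T),\qquad x_n(\cdot,0)=x^0|_{\Omega_n},\\
\partial_\omega x_n(a_{n-1},t)&=\partial_\omega x_{n-1}(a_{n-1},t)+u_n(t),\qquad x_0:=0.\label{eq:coupling}
\end{align}
\end{subequations}
As in~\cite{OSW}, we regard $x^0$ as a perturbation of the zero solution. We measure its effect on the optimal state by
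\[
E_n:=\n{x_n}_{L^2(\Omega_n\times(0,T))}.
\]
Rescaling time reduces the problem to $c=1$; for $T=\infty$ the original $E_n^2$ is recovered by dividing by $c$. We therefore take $c=1$.

Fix $m\ge2$ and let $N>m$. We write $Z^r$ for the space of real functions that belong to $H^r(\Omega_n)$ for each $n$ and vanish on $\Omega_n$ for $n\ge m$. It carries the piecewise $H^r$ norm, and $Z^\infty:=\bigcap_rZ^r$. Derivatives of $x^0$ are taken on each $\Omega_n$ separately.

Put $s_n:=-a_{n-1}$. For $x^0\in Z^1$, the mild solution of \eqref{eq:chain} is $x_n(\omega,t)=y_n(t-\omega)$. Here $y_0=0$, and $y_n\in H^1_{\rm loc}([s_{n+1},\infty))$ is determined by
\begin{equation}\label{eq:profile}
\begin{aligned}
y_n(s)&=x^0(-s)&&\text{for }s_{n+1}<s<s_n,\\
y_n'(s)-y_{n-1}'(s)&=v_n(s):=-u_n(s-s_n)&&\text{for }s>s_n.
\end{aligned}
\end{equation}
For $T<\infty$ the controls are extended by zero. We call $(y_n)$ the \emph{profile} of the solution. Continuing each $y_n$ linearly to zero on $[s_n,s_n+1]$ gives a profile of finite cost. The admissible pairs $(x,u)$ thus form a nonempty closed affine subspace of $L^2\times L^2$. Hence the minimizer exists, is unique and depends linearly on $x^0$.

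For $T=\infty$ the optimal controls belong to $H^1(0,\infty)$, as Lemma~\ref{Lem:Formula} will show. This justifies the following definition.

\begin{definition}[Compatibility defect]
Let $T=\infty$ and $x^0\in Z^2$, and let $u$ be the optimal control. The defect of $x^0$ is the sequence $\kappa=\kappa(x^0)$ given by
\[
\kappa_n:=(x^0)'(a_{n-1}+)-(x^0)'(a_{n-1}-)-u_n(0),\qquad (x^0)'(0-):=0 .
\]
\end{definition}

We write $|\cdot|$ for the $\ell^2$ norm of a sequence, $\n{\cdot}$ for the norm of $L^2(\R)$, $\hat f(\xi)=\int e^{-i\xi s}f(s)\dd s$ and $\jx=(1+\xi^2)^{1/2}$.

\section{General access points}\label{Sec:General}

In this section $T=\infty$, and constants $C$ depend only on $\Delta,L_0,\alpha$ and $m$. We first represent the optimal profile in the frequency domain. The formula shows that a large frequency $\xi$ travels through about $|\xi|$ subsystems before it is damped. The far field is therefore governed by the kinks of the profile, whose sizes are the defects.

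\medskip\noindent\textbf{Optimality system and solution formula}.
We work along characteristics; compare the reduction of boundary controlled waves to discrete-time problems in~\cite{HJZ}. Up to a term depending only on $x^0$, twice the cost equals
\[
J=\sum_n\int_{s_n}^\infty l_ny_n^2+\alpha v_n^2\dd s .
\]
From now on $(y_n)$ is the optimal profile. The competitor of Section~\ref{Sec:Problem} gives $J\le C\n{x^0}_{Z^1}^2$. We extend all $v_n$, and all $y_n$ with $n\ge m$, by zero to $\R$. Then $E_n^2=l_n\n{y_n}^2$ for $n\ge m$. Let $F(s):=-(x^0)'(-s)$ for $s<0$ and $F(s):=0$ for $s>0$. Induction in \eqref{eq:profile} gives
\begin{equation}\label{eq:sum}
y_n'=F+v_1+\dots+v_n\quad\text{on }(s_{n+1},\infty),
\end{equation}
and this holds on all of $\R$ if $n\ge m$. In particular $\n{y_m}_{H^1}\le C\n{x^0}_{Z^1}$.

The admissible variations form the space $\mathcal V$ of sequences $w_n\in H^1(\R)$ with $w_0=0$, $w_n=0$ on $(-\infty,s_n]$ and $\sum\n{w_n}^2+\n{w_n'-w_{n-1}'}^2<\infty$. A profile of finite cost is optimal if and only if
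\begin{equation}\label{eq:weak}
\sum_n\int_{s_n}^\infty l_ny_nw_n+\alpha v_n(w_n'-w_{n-1}')\dd s=0\qquad\text{for all }w\in\mathcal V .
\end{equation}
Finite sequences are dense in $\mathcal V$. Indeed, $\n{w_n'}^2=o(n)$ by the Cauchy--Schwarz inequality, so $(\chi(n/R)w_n)\to w$ as $R\to\infty$ for a smooth cutoff $\chi$ equal to one near zero. Hence \eqref{eq:weak} is equivalent to
\begin{equation}\label{eq:EL}
l_ny_n=\alpha(v_n-v_{n+1})'\quad\text{on }(s_n,\infty)\text{ for all }n,
\end{equation}
where $v_{N+1}:=0$ if $N<\infty$.

The interval $I:=(-\infty,s_m)$ labels the characteristics that run ahead of the perturbation. Define
\[
y:=(y_n)_{n>m},\quad z:=(y_n-y_{n-1})_{n>m},\quad Q:=|z|^2,\quad \Theta:=\sum_{n>m}l_ny_n^2+\alpha|z'|^2 .
\]
Then $z\in H^1(\R;\ell^2)$ and $z_n'=v_n$.

\begin{lemma}\label{Lem:Ahead}
Let $x^0\in Z^1$ and $\mu:=\sqrt{\Delta/(8\alpha)}$. Then
\begin{equation}\label{eq:Q}
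\alpha Q''=2\Theta\quad\text{on }I,
\end{equation}
and $\int_{-\infty}^s\Theta\le Ce^{2\mu s}\n{x^0}_{Z^1}^2$ for all $s\in\R$.
\end{lemma}
\begin{proof}
For $\chi\in C_c^\infty(I)$, test \eqref{eq:weak} with $w_n=\chi y_n$ for $n>m$ and $w_n=0$ otherwise. Since $y_m=0$ on $I$, this gives \eqref{eq:Q}. On $I$ we have $Q\le4|y|^2\le4\Theta/\Delta$, so $Q''\ge4\mu^2Q$. Moreover $Q(-\infty)=0$ and $Q(s_m)\le CJ$. The maximum principle yields $Q(s)\le CJe^{2\mu s}$ on $I$. For $s\le s_m-1$, convexity gives $2\int_{-\infty}^s\Theta=\alpha Q'(s)\le\alpha Q(s+1)$. For larger $s$ we use $\int_\R\Theta\le J$.
\end{proof}

For $\xi\ne0$ consider the difference expression
\[
(\mathcal L_\xi w)_n:=l_nw_n+\alpha\xi^2(2w_n-w_{n-1}-w_{n+1}),\qquad m<n\le N,
\]
with the end condition $w_{N+1}=w_N$ if $N<\infty$ and $w\in\ell^2$ if $N=\infty$. With $w_m=0$ it defines a bounded self-adjoint operator which is at least $\Delta$. Let $G(n,k)$ be the matrix of its inverse. Let $\psi$ solve $\mathcal L_\xi\psi=0$ with $\psi_m=1$ and the end condition. Let $\varphi$ solve $\mathcal L_\xi\varphi=0$ with $\varphi_m=0$ and $\varphi_{m+1}=1$. Put
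\[
\vartheta_l(\xi):=2\operatorname{arsinh}\frac{\sqrt{l/\alpha}}{2|\xi|},
\]
and fix $b=b(\Delta,\alpha)>0$ such that $8b\le\mu\Delta$ and $\vartheta_\Delta(\xi)\ge b/\jx$ for all $\xi\neq0$.

\begin{lemma}\label{Lem:Green}
For $m<k\le n$ we have $G(n,k)=G(k,n)=\varphi_k\psi_n/(\alpha\xi^2)$ and
\[
0<\psi_n\le Ce^{-bn/\jx},\qquad 0\le G(n,k)\le Ck\jx^{-2}e^{-b(n-k)/\jx}.
\]
If $N=\infty$, then $e^{-(n-m)\vartheta_{L_0}(\xi)}\le\psi_n\le e^{-(n-m)\vartheta_\Delta(\xi)}$.
\end{lemma}
\begin{proof}
The discrete maximum principle gives $\psi>0$, and summing the equation from the right end shows that $\psi$ is nonincreasing. The sequences $w_n=e^{\pm n\vartheta_l}$ satisfy $(\mathcal L_\xi w)_n=(l_n-l)w_n$. For $N=\infty$, comparison therefore places $\psi_n/\psi_k$ between $e^{-(n-k)\vartheta_{L_0}}$ and $e^{-(n-k)\vartheta_\Delta}$ whenever $m\le k\le n$. For $N<\infty$, comparison with $\cosh((N+\frac12-n)\vartheta_\Delta)$ gives $\psi_n/\psi_k\le2e^{-(n-k)\vartheta_\Delta}$.

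The Wronskian $\varphi_j\psi_{j-1}-\varphi_{j-1}\psi_j$ equals one. This gives the formula for $G$, as well as
\[
0<\varphi_k\psi_k=\sum_{j=m+1}^k\frac{\psi_k^2}{\psi_j\psi_{j-1}}\le k .
\]
Hence $G(k,k)\le\min\{1/\Delta,k/(\alpha\xi^2)\}$. It remains to use $G(n,k)=G(k,k)\psi_n/\psi_k$.
\end{proof}

Equation \eqref{eq:EL} holds only on a half-line. To apply the Fourier transform we introduce its residual on the whole line,
\[
g_n:=l_ny_n-\alpha(v_n-v_{n+1})'\in H^{-1}(\R),\qquad n>m .
\]
It is supported in $[s_{n+1},s_n]$, and $(\mathcal L_\xi\hat y)_n=\hat g_n$. Since $\hat y(\xi)\in\ell^2$ for almost every $\xi$, we obtain the solution formula
\begin{equation}\label{eq:formula}
\hat y_n=\psi_n\hat y_m+\sum_{k>m}G(n,k)\hat g_k,\qquad n>m .
\end{equation}
By Lemma~\ref{Lem:Green},
\begin{equation}\label{eq:master}
|\hat y_n(\xi)|\le C\jx^{-2}e^{-bn/\jx}B(\xi),\qquad B:=\jx^2|\hat y_m|+\sum_{k>m}ke^{bk}|\hat g_k| .
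\end{equation}

\begin{lemma}\label{Lem:Formula}
Let $\n{x^0}_{Z^2}\le1$. Then $\n{u_n}_{H^1(0,\infty)}\le C$ and $|\kappa_n|\le Ce^{-4bn}$. Moreover,
\begin{equation}\label{eq:atoms}
y_m''=\sum_{k\le m}\kappa_k\delta_{s_k}+r,\qquad g_n=\alpha(\kappa_{n+1}\delta_{s_{n+1}}-\kappa_n\delta_{s_n})+h_n,
\end{equation}
with $\kappa_{N+1}:=0$ and $r,h_n\in L^2(\R)$, and the function
\[
B_0:=|\hat y_m|+|\hat r|+\sum_{k>m}ke^{bk}|\hat h_k|\quad\text{satisfies}\quad\int\frac{B_0^2}{\jx}\dd\xi\le C .
\]
In particular $B\le C+B_0$, and $B\le B_0$ if $\kappa=0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{Lem:Ahead}, for $n>m$ the $L^2$ norms of $y_n,v_n,v_{n+1}$ on $(-\infty,s_n+1)$ are at most $Ce^{-8bn}$. Multiplying $g_n$ by a cutoff which equals one near $(-\infty,s_n]$, we get $\n{g_n}_{H^{-1}}\le Ce^{-8bn}$. Thus $\n{B/\jx}\le C$.

Summing \eqref{eq:master} gives $\sum_{n>m}|\hat y_n|\le CB/\jx$. Hence $\sigma_n:=\sum_{j\ge n}l_jy_j$ converges in $L^2(s_n,\infty)$ and has norm at most $C$, for every $n\ge1$. We now sum \eqref{eq:EL}, using $v_{N+1}=0$ or $\n{v_j}\to0$, and find
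\begin{equation}\label{eq:vprime}
\alpha v_n'=\sigma_n\quad\text{on }(s_n,\infty).
\end{equation}
This proves the bound for $u_n$. By \eqref{eq:sum}, $y_n'$ is piecewise $H^1$ with jump $\kappa_k$ at $s_k$ for $k\le n$. This gives the first identity in \eqref{eq:atoms} with $\n r\le C$, and $|\kappa_k|\le C$ for $k\le m$. For $n>m$,
\[
\kappa_n^2=v_n(s_n+)^2\le C\n{v_n}_{L^2(s_n,s_n+1)}\n{v_n}_{H^1(s_n,s_n+1)}\le Ce^{-8bn}.
\]
By \eqref{eq:vprime}, the second identity in \eqref{eq:atoms} holds with $h_n=\mathbf 1_{(s_{n+1},s_n)}\sigma_{n+1}$. Thus $\n{h_n}\le C$, while the identity itself gives $\n{h_n}_{H^{-1}}\le Ce^{-4bn}$. Interpolation yields $\n{h_n}_{H^{-1/2}}\le Ce^{-2bn}$, and the bound for $B_0$ follows.
\end{proof}

\medskip\noindent\textbf{Characterization of the decay rate}.
The next three lemmas concern $N=\infty$. The first computes the far field. The other two will be used to exclude fast decay. For integers $j\ge-1$ put
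\[
c_j(l):=\frac1{2\pi}\int_\R|\eta|^{-4-2j}e^{-2\sqrt{l/\alpha}/|\eta|}\dd\eta=\frac{(2j+2)!}{\pi}\Big(\frac{\alpha}{4l}\Big)^{j+3/2}.
\]

\begin{lemma}\label{Lem:Far}
Let $N=\infty$, $x^0\in Z^2$ and $j\ge-1$. As $n\to\infty$, the lower and upper limits of
\begin{equation}\label{eq:far}
\frac{n^{3+2j}}{2\pi}\int_{|\xi|>1}|\xi|^{-2j}|\hat y_n(\xi)|^2\dd\xi
\end{equation}
lie between $c_j(L_0)|\kappa|^2$ and $c_j(\Delta)|\kappa|^2$.
\end{lemma}
\begin{proof}
We may assume $\n{x^0}_{Z^2}\le1$. Insert \eqref{eq:atoms} into \eqref{eq:formula}. For the part of $\hat y_n$ coming from $r$ and the $h_k$, the expression \eqref{eq:far} is bounded by a multiple of
\[
\int\Big(\frac n{\jx}\Big)^{3+2j}e^{-2bn/\jx}\,\frac{B_0^2}{\jx}\dd\xi .
\]
This tends to zero by dominated convergence. With $G(n,m):=0$, the remaining part of $\hat y_n$ is
\[
-\frac{\psi_n}{\xi^2}\sum_{k\le m}\kappa_ke^{-i\xi s_k}-\alpha\sum_{k>m}\kappa_ke^{-i\xi s_k}\big(G(n,k)-G(n,k-1)\big).
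\]
For $m<k\le n$ we have $\alpha(G(n,k)-G(n,k-1))=\xi^{-2}\psi_n(\varphi_k-\varphi_{k-1})$. For fixed $k$, the recurrence shows that $\varphi_k-\varphi_{k-1}\to1$ as $|\xi|\to\infty$.

Substitute $\xi=n\eta$. For $|\eta|>1/n$, the $k$-th term multiplied by $n^2$ is at most $C|\kappa_k|ke^{bk}\eta^{-2}e^{-b/(2|\eta|)}$ in modulus, and this is summable in $k$. By dominated convergence, \eqref{eq:far} equals
\[
\frac1{2\pi}\int_{|\eta|>1/n}|\eta|^{-4-2j}\,\psi_n(n\eta)^2\,\Big|\sum_k\kappa_ke^{-in\eta s_k}\Big|^2\dd\eta+o(1).
\]
We bound $\psi_n$ from both sides by Lemma~\ref{Lem:Green} and use $(n-m)\vartheta_l(n\eta)\to\sqrt{l/\alpha}/|\eta|$. Since $\kappa\in\ell^1$, the last factor converges weak-$*$ in $L^\infty(\R)$ to $|\kappa|^2$ by the Riemann--Lebesgue lemma. This proves the claim.
\end{proof}

\begin{lemma}\label{Lem:Diff}
Let $N=\infty$, $x^0\in Z^2$ and $\kappa=0$. Then $(y_n')$ is the optimal profile for the initial value $-(x^0)'$, and
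\begin{equation}\label{eq:Q2}
Q''=4|z'|^2\quad\text{on }I .
\end{equation}
\end{lemma}
\begin{proof}
The functions $y_n'$ have no jumps, so they form a profile for $-(x^0)'$. For $n>m$, \eqref{eq:master} and $B\le B_0$ give
\[
|\xi\hat y_n|+|\hat\sigma_n|\le C\jx^{-1}e^{-bn/\jx}B_0 .
\]
The squares sum to at most $CB_0^2/\jx$, which is integrable. By \eqref{eq:vprime}, the new profile therefore has finite cost. It satisfies \eqref{eq:EL} by differentiation, so it is optimal.

We may now test \eqref{eq:weak} with $\chi y'$ for $\chi\in C_c^\infty(I)$. This shows that $\alpha|z'|^2-\sum_{n>m}l_ny_n^2$ is constant on $I$. It is integrable, hence zero. Thus \eqref{eq:Q} becomes \eqref{eq:Q2}.
\end{proof}

\begin{lemma}\label{Lem:Causal}
Let $N=\infty$ and $x^0\in Z^1$. If $Q=0$ on $I$, then $x^0=0$.
\end{lemma}
\begin{proof}
All $y_n$ with $n\ge m$ vanish on $I$. Since $g_n$ is supported in $[s_{n+1},s_n]\subset I$, we get $g_n=0$ for $n>m$.

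Define $(Kw)_n:=(2w_n-w_{n-1}-w_{n+1})/l_n$ for $n>m$, with $w_m:=0$. On $\ell^2$ with weights $l_n$, the operator $K$ is bounded, self-adjoint and nonnegative. The first unit vector $\mathbf e$ is cyclic. The diagonal entries are at least $2/L_0$, so $K$ is not compact.

For $\re\lambda>0$ let $Y_n(\lambda):=\int e^{-\lambda s}y_n(s)\dd s$ and $\zeta:=1/(\alpha\lambda^2)$. Then $Y=(Y_n)_{n>m}\in\ell^2$, and $g_n=0$ gives
\[
(K-\zeta)Y=Y_m\,\mathbf e/l_{m+1}.
\]
Suppose $Y_m\not\equiv0$. Then $\langle(K-\zeta)^{-1}\mathbf e,\mathbf e\rangle=l_{m+1}^2Y_{m+1}/Y_m$ is meromorphic in $\zeta\in\C\setminus(-\infty,0]$. By Stieltjes inversion, the spectral measure of $\mathbf e$ consists of atoms which can accumulate only at zero. Since $\mathbf e$ is cyclic, $K$ is compact, a contradiction.

Hence $Y_m\equiv0$. Taking nonreal $\zeta$, we conclude that $y_n=0$ for all $n\ge m$. Now \eqref{eq:EL} gives $v_m'=0$ on $(s_m,\infty)$. By square integrability, $v_m=0$ and then $y_{m-1}=0$ on $(s_m,\infty)$. In particular $x^0=0$ on $\Omega_{m-1}$. Downward induction completes the proof.
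\end{proof}

\begin{thm}\label{Thm:General}
Let $T=\infty$, $\Delta\le l_n\le L_0$ and $x^0\in Z^2$.
\begin{itemize}
\item[(i)] For every $N>m$, finite or infinite, $E_n\le Cn^{-3/2}\n{x^0}_{Z^2}$ for all $n$. The constant depends only on $\Delta,L_0,\alpha$ and $m$.
\item[(ii)] If $N=\infty$, then
\[
\Delta\,c_0(L_0)|\kappa|^2\le\liminf_{n\to\infty}n^3E_n^2\le\limsup_{n\to\infty}n^3E_n^2\le L_0\,c_0(\Delta)|\kappa|^2 .
\]
\item[(iii)] If $N=\infty$ and $x^0\in Z^\infty\setminus\{0\}$, then some derivative $(x^0)^{(k)}$, $k\in\N_0$, has nonzero defect. For the least such $k$,
\[
0<\liminf_{n\to\infty}n^{k+3/2}E_n\le\limsup_{n\to\infty}n^{k+3/2}E_n<\infty .
\]
\item[(iv)] If $N=\infty$, then $\kappa(x^0)\ne0$ for all $x^0\in C_c^\infty(\Omega_1)$ outside a proper subspace. In particular, the exponent in \textup{(i)} is sharp.
\end{itemize}
\end{thm}
\begin{proof}
\textbf{(i):} Let $\n{x^0}_{Z^2}\le1$. For $n\le m$ the bound on the cost suffices. For $n>m$, \eqref{eq:master} and Lemma~\ref{Lem:Formula} give
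\[
E_n^2\le C\int\jx^{-4}e^{-2bn/\jx}\dd\xi+C\sup_\xi\jx^{-3}e^{-2bn/\jx}\le Cn^{-3}.
\]

\textbf{(ii):} By \eqref{eq:master}, the contribution of $|\xi|\le1$ to $\n{y_n}$ is exponentially small. Apply Lemma~\ref{Lem:Far} with $j=0$.

\textbf{(iii):} Suppose that $x^0$ and all its derivatives have zero defect. Repeated use of Lemma~\ref{Lem:Diff} gives $z\in H^j(\R;\ell^2)$ and $Q^{(2j)}=4^j|z^{(j)}|^2$ on $I$ for every $j$. Each even derivative of $Q$ is thus nonnegative, convex and integrable on $I$, hence nondecreasing. So all derivatives of $Q$ are nonnegative on $I$.

We now use Bernstein's argument for absolutely monotone functions~\cite{Bernstein}. For $s\in I$ and $h=s_m-s$, Taylor's formula gives $Q^{(2j)}(s)h^{2j}/(2j)!\le Q(s_m)$. Since $(2j)!\le4^j(j!)^2$,
\[
|z^{(j)}(s)|\le Q(s_m)^{1/2}\,j!\,h^{-j}.
\]
Each $z_n$ is therefore real analytic on $I$. It vanishes on $(-\infty,s_n)$, so $Q=0$ on $I$. Lemma~\ref{Lem:Causal} gives $x^0=0$, a contradiction.

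Hence $k$ exists. By Lemma~\ref{Lem:Diff}, $(y_n^{(k)})$ is the optimal profile for $(-1)^k(x^0)^{(k)}$. Apply Lemma~\ref{Lem:Far} to this profile with $j=k$. The integrand in \eqref{eq:far} is then $|\hat y_n|^2$, and the frequencies $|\xi|\le1$ are negligible as in (ii).

\textbf{(iv):} The map $\kappa$ is linear. The space $C_c^\infty(\Omega_1)$ is closed under differentiation, so by (iii) $\kappa$ does not vanish identically on it.
\end{proof}

\begin{remark}
In the $H^1$ norm used for stabilization in~\cite{OSW} the decay is slower still. If $N=\infty$ and $\kappa\ne0$, then Lemma~\ref{Lem:Far} with $j=-1$ shows that $\n{x_n}_{L^2(0,\infty;H^1(\Omega_n))}$ has exact order $n^{-1/2}$.
\end{remark}

\section{Equidistant access points}\label{Sec:Equi}

Theorem~\ref{Thm:General} leaves room for exceptional perturbations with zero defect. We now show that the infinite equidistant chain has none. The idea is that, if $\kappa=0$, the exponential decay rate of $y$ on $I$ can be neither infinite nor finite. This scheme is familiar from the exclusion of embedded eigenvalues~\cite{FH}. We carry it out with logarithmic convexity, as in~\cite{AN}, and with a Floquet transform, see~\cite{Kuchment}. In this section constants may depend on all data.

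\medskip\noindent\textbf{Floquet form of the optimality system}.
Let $DV(t):=V(t)-V(t-1)$ and $d(\xi):=|1-e^{-i\xi}|^2$. We use the complex Hilbert spaces
\begin{align*}
\mathcal U&:=\{V\in L^2(\R): V=0\text{ on }(-\infty,0),\ DV\in H^1(\R)\},\\
\mathcal W&:=\{W\in\mathcal U: W'\in\mathcal U\},
\end{align*}
with $\n V_{\mathcal U}^2:=\int(1+\xi^2d(\xi))|\hat V|^2\dd\xi$ and $\n W_{\mathcal W}^2:=\n W_{\mathcal U}^2+\n{W'}_{\mathcal U}^2$. For $V\in\mathcal U$ we have $V'=\sum_{k\ge0}(DV)'(\cdot-k)$, so the discrete Hardy inequality gives
\begin{equation}\label{eq:Hardy}
\n{V'/(1+t)}_{L^2(0,\infty)}\le C\n V_{\mathcal U}.
\end{equation}
The space $C_c^\infty(0,\infty)$ is dense in $\mathcal U$. To see this, let $\chi_R=\chi(\cdot/R)$ be a cutoff. Then $D(\chi_RV)=\chi_RDV+(D\chi_R)V(\cdot-1)$, and the last term tends to zero in $H^1$ by \eqref{eq:Hardy}. It remains to translate to the right and mollify.

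For $\nu\in\C$ define
\begin{align*}
P_\nu W&:=W-\alpha(\partial_t+\nu)^2\big(DW-DW(\cdot+1)\big),\\
p_\nu(\rho)&:=1-\alpha(\rho+\nu)^2(2-2\cosh\rho),\\
\mathfrak a_\nu(W,V)&:=\frac1{2\pi}\int p_\nu(i\xi)\hat W(\xi)\overline{\hat V(\xi)}\dd\xi .
\end{align*}
The operator $P_\nu$ has symbol $p_\nu$ and maps $\mathcal W$ boundedly into the $L^2$ functions supported in $[-1,\infty)$. We write $\Gamma_\nu W:=\mathbf 1_{(-1,0)}P_\nu W$. The form $\mathfrak a_\nu$ is bounded on $\mathcal U\times\mathcal U$. All these objects are polynomials in $\nu$. For $\nu=\lambda+i\theta$,
\begin{equation}\label{eq:symbol}
p_\nu(i\xi)=1+\alpha\big((\xi+\theta)^2-\lambda^2\big)d(\xi)-2i\alpha\lambda(\xi+\theta)d(\xi).
\end{equation}

\medskip\noindent\textbf{Characterization of the decay rate}.
We can now prove our main result.

\begin{thm}\label{Thm:Equi}
Let $N=T=\infty$ and $a_n=n\ell$ with $\ell>0$. Every $x^0\in Z^2\setminus\{0\}$ has nonzero defect $\kappa$, and
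\[
\lim_{n\to\infty}n^3E_n^2=\frac{\alpha^{3/2}}{4\pi\sqrt\ell}\,|\kappa|^2>0 .
\]
\end{thm}
\begin{proof}
The value of the limit is Theorem~\ref{Thm:General}(ii) with $\Delta=L_0=\ell$. Suppose that $x^0\neq0$ and $\kappa=0$. Rescaling space and time replaces $\ell$ by $1$, $\alpha$ by $\alpha/\ell^3$ and $\kappa$ by $\ell\kappa$. So we may assume $\ell=1$ and $s_n=1-n$.

\smallskip\noindent\textbf{Step 1: The critical rate is finite.} Define
\[
\lambda_*:=\sup\Big\{\lambda>0:\int_Ie^{-2\lambda s}|y(s)|^2\dd s<\infty\Big\}.
\]
Lemma~\ref{Lem:Ahead} gives $\lambda_*\ge\mu$. By Lemma~\ref{Lem:Causal}, $Q$ is positive at some point of $I$. By \eqref{eq:Q2}, $(Q')^2\le QQ''$, so $\log Q$ is convex on every interval where $Q>0$. It stays above its tangent at that point. Hence $Q$ has no zero on $I$ and is bounded below by an exponential function. Since $Q\le4|y|^2$, we obtain $\lambda_*<\infty$.

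If $f\ge0$ and $f''\ge0$ on $I$, testing with a cutoff gives $\int_s^{s+1}f''\le C\int_{s-1}^{s+2}f$ for $s\le s_m-2$. We apply this to $f=Q$ and then to $f=|z'|^2$, using \eqref{eq:Q} for the optimal profiles $(y_n)$ and $(y_n')$. It follows that
\begin{equation}\label{eq:weighted}
e^{-\lambda s}\big(|y|+|y'|+|z|+|z'|+|z''|\big)\in L^2(\R)\qquad\text{for }0\le\lambda<\lambda_* .
\end{equation}

\smallskip\noindent\textbf{Step 2: The Floquet transform.} Put $z_m:=y_m$, which lies in $H^2(\R)$ by \eqref{eq:atoms}. For $0<\re\nu<\lambda_*$ let
\[
W_\nu(t):=\sum_{n\ge m}e^{-\nu(t+s_n)}y_n(t+s_n),\quad\text{so that}\quad DW_\nu(t)=\sum_{n\ge m}e^{-\nu(t+s_n)}z_n(t+s_n).
\]
The Cauchy--Schwarz inequality gives $\n{\sum_nf_n(\cdot+s_n)}^2\le C\sum_n\n{\langle s\rangle f_n}^2$ for any functions $f_n$. By \eqref{eq:weighted}, the first series thus converges in $H^1(\R)$ and the second in $H^2(\R)$, locally uniformly in $\nu$. Hence $\nu\mapsto W_\nu$ is holomorphic with values in $\mathcal W$. Furthermore,
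\begin{align*}
P_\nu W_\nu(t)={}&\sum_{n\ge m}e^{-\nu(t+s_n)}\big(y_n-\alpha(z_n-z_{n+1})''\big)(t+s_n)\\
&+\alpha e^{-\nu(t+s_{m-1})}y_m''(t+s_{m-1}).
\end{align*}
For $t>0$ the terms with $n>m$ vanish by \eqref{eq:EL}. Therefore
\begin{equation}\label{eq:floquet}
P_\nu W_\nu=\Gamma_\nu W_\nu+f_\nu,\qquad f_\nu(t):=e^{-\nu(t+s_m)}\phi_0(t)+e^{-\nu(t+s_{m-1})}\phi_1(t),
\end{equation}
where $\phi_0,\phi_1\in L^2(\R)$ vanish for $t<0$ and do not depend on $\nu$. By density and \eqref{eq:Hardy},
\begin{equation}\label{eq:forms}
\mathfrak a_\nu(W_\nu,V)=\int f_\nu\overline V\dd t,\qquad\mathfrak a_\nu(W_\nu',V)=-\int f_\nu\overline{V'}\dd t\qquad\text{for all }V\in\mathcal U .
\end{equation}
As elements of the antidual $\mathcal U^*$, both right-hand sides are holomorphic in the whole half-plane $\re\nu>0$.

In Steps 3 and 4 we continue $W_\nu$ across an arbitrary point $\nu_0=\lambda_*+i\theta$. Fix $R>|\theta|$ such that $(\xi+\theta)^2-\lambda_*^2\ge\xi^2/2$ for $|\xi|\ge R$. Let $\mathbb D\subset\{\re\nu>3\lambda_*/4\}$ be a sufficiently small disc centered at $\nu_0$, and let $\mathbb D_-:=\mathbb D\cap\{\re\nu<\lambda_*\}$.

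\smallskip\noindent\textbf{Step 3: Bounded frequencies.} Let $\mathcal G:=L^2((-1,\infty),e^{\lambda_*t}\dd t)$. The map $\nu\mapsto f_\nu\in\mathcal G$ is holomorphic on $\mathbb D$. We claim that there are compact operators $\mathcal K_\nu:\mathcal G\to L^2(-R,R)$, holomorphic in $\nu\in\mathbb D$, such that
\begin{equation}\label{eq:low}
\hat W_\nu|_{(-R,R)}=\mathcal K_\nu(\Gamma_\nu W_\nu+f_\nu)\qquad\text{for }\nu\in\mathbb D_- .
\end{equation}
If $p_{\nu_0}$ has no imaginary zero, then by \eqref{eq:floquet} we can take the integral operator with kernel $e^{-i\xi t}/p_\nu(i\xi)$.

Otherwise, \eqref{eq:symbol} shows that the only imaginary zero is $-i\theta$, and that $d(\theta)>0$. At this zero,
\[
\partial_\nu p=-2\alpha\lambda_*d(\theta),\qquad\partial_\rho p=-2\alpha\lambda_*\big(d(\theta)+i\lambda_*\sin\theta\big)\ne0 .
\]
So it continues to a simple zero $\rho(\nu)$ of $p_\nu$, holomorphic on $\mathbb D$, with $|\re\rho(\nu)|<\lambda_*/4$ and
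\[
\re\rho'(\nu_0)=-\re\frac{d(\theta)}{d(\theta)+i\lambda_*\sin\theta}<0 .
\]
In particular $\re\rho(\nu)>0$ on a nonempty open subset of $\mathbb D_-$.

The function $M_\nu(\rho):=\int e^{-\rho t}(\Gamma_\nu W_\nu+f_\nu)\dd t$ is holomorphic for $\nu\in\mathbb D_-$ and $\re\rho>-\lambda_*/2$. For $\re\rho>0$ it equals $p_\nu(\rho)\int e^{-\rho t}W_\nu\dd t$ by \eqref{eq:floquet}. Hence $M_\nu(\rho(\nu))=0$ on the open subset just found, and by the identity theorem on all of $\mathbb D_-$. Since $p_\nu(i\xi)\hat W_\nu(\xi)=M_\nu(i\xi)$ almost everywhere, \eqref{eq:low} holds with the kernel
\[
\frac{e^{-i\xi t}-e^{-\rho(\nu)t}}{p_\nu(i\xi)} .
\]
For $|\xi|\le R$ and $\nu\in\mathbb D$, the quotient $p_\nu(i\xi)/(i\xi-\rho(\nu))$ is holomorphic in $\nu$ and bounded away from zero.

In both cases the kernel is thus holomorphic in $\nu\in\mathbb D$ and bounded by $C(1+|t|)e^{\lambda_*|t|/4}$. It defines a holomorphic family of Hilbert--Schmidt operators on $\mathcal G$, as claimed.

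\smallskip\noindent\textbf{Step 4: Continuation.} For $\nu\in\mathbb D$ define $\mathcal T_\nu:\mathcal W\to\mathcal U^*\times\mathcal U^*\times L^2(-R,R)$ by
\[
\mathcal T_\nu W:=\big(\mathfrak a_\nu(W,\cdot),\ \mathfrak a_\nu(W',\cdot),\ \hat W|_{(-R,R)}-\mathcal K_\nu\Gamma_\nu W\big).
\]
By \eqref{eq:forms} and \eqref{eq:low}, we have $\mathcal T_\nu W_\nu=\mathcal F_\nu$ on $\mathbb D_-$, where both $\mathcal T_\nu$ and $\mathcal F_\nu$ are holomorphic on all of $\mathbb D$.

The operator $\mathcal T_{\nu_0}$ is injective. Indeed, let $\mathcal T_{\nu_0}W=0$. Since $W'\in\mathcal U$, we have $\mathfrak a_{\nu_0}(W,W)=\mathfrak a_{\nu_0}(W,W')=0$. By \eqref{eq:symbol},
\[
0=\im\int(\xi+\theta)p_{\nu_0}(i\xi)|\hat W|^2\dd\xi=-2\alpha\lambda_*\int(\xi+\theta)^2d(\xi)|\hat W|^2\dd\xi,
\]
so $W=0$.

Next, \eqref{eq:symbol} and the choice of $R$ give
\[
\n V_{\mathcal U}^2\le C\big(|\mathfrak a_{\nu_0}(V,V)|+\n{\hat V}_{L^2(-R,R)}^2\big)\qquad\text{for }V\in\mathcal U .
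\]
Taking $V=W$ and $V=W'$, we obtain
\[
\n W_{\mathcal W}\le C\big(\n{\mathcal T_{\nu_0}W}+\n{\mathcal K_{\nu_0}\Gamma_{\nu_0}W}_{L^2(-R,R)}\big)\qquad\text{for }W\in\mathcal W .
\]
It follows that $\mathcal T_{\nu_0}$ is bounded below. Otherwise there would be unit vectors whose images tend to zero. By injectivity they would converge weakly to zero, and the last inequality would contradict the compactness of $\mathcal K_{\nu_0}$.

Hence $\mathcal T_{\nu_0}$ has a bounded left inverse $\mathcal S$. Near $\nu_0$ the operator $\mathcal S\mathcal T_\nu$ is invertible, and $(\mathcal S\mathcal T_\nu)^{-1}\mathcal S\mathcal F_\nu$ is a holomorphic continuation of $W_\nu$.

\smallskip\noindent\textbf{Step 5: Contradiction.} By compactness, $W_\nu$ extends holomorphically, with values in $\mathcal W\subset H^1(\R)$, to a rectangle $0<\re\nu<\lambda_*+2\varepsilon$, $|\im\nu|<2\pi$ with $\varepsilon>0$. For fixed $t$ and $\re\nu<\lambda_*$,
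\[
e^{\nu t}W_\nu(t)=\sum_{n\ge m}y_n(t+s_n)\,(e^\nu)^{n-1}.
\]
By the identity theorem, the left-hand side remains $2\pi i$-periodic on the rectangle. This power series therefore converges for $|e^\nu|<e^{\lambda_*+2\varepsilon}$ and represents the continuation. For $\lambda=\lambda_*+\varepsilon$, Parseval's identity and integration in $t$ give
\[
\sum_{n\ge m}\int e^{-2\lambda s}y_n(s)^2\dd s=\frac1{2\pi}\int_{-\pi}^{\pi}\n{W_{\lambda+i\theta}}^2\dd\theta<\infty .
\]
This contradicts the definition of $\lambda_*$.
\end{proof}

\section{Example}\label{Sec:Example}

In~\cite[Section 5]{OSW}, locality is tested by computing an exponentially weighted norm of the optimal state on growing domains. For a fixed horizon such a test only explores distances of order $cT$. We therefore let the domain and the horizon grow together. Let $x^{N,T}$ be the optimal state, extended by zero to $(0,\infty)^2$.

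\begin{cor}\label{Cor:Finite}
Let $N,T\to\infty$ in any manner.
\begin{itemize}
\item[(i)] If $\Delta\le l_n\le L_0$ and $x^0\in Z^\infty\setminus\{0\}$, then $\n{e^{\gamma\omega}x^{N,T}}_{L^2((0,\infty)^2)}\to\infty$ for every $\gamma>0$.
\item[(ii)] If the access points are equidistant and $x^0\in Z^2\setminus\{0\}$, then already $\n{\omega\,x^{N,T}}_{L^2((0,\infty)^2)}\to\infty$.
\end{itemize}
\end{cor}
\begin{proof}
Restricting the optimal pair for $N=T=\infty$ gives an admissible pair for each $(N,T)$. So every optimal cost is at most that of the infinite problem, and the optimal pairs are bounded in $L^2\times L^2$. On $\Omega_n\times(0,\tau)$ the state is a continuous affine function of $u_1,\dots,u_n\in L^2(0,\tau)$. Every weak limit point is therefore admissible for the infinite problem, and it is optimal by lower semicontinuity. By uniqueness, $x^{N,T}\rightharpoonup x^{\infty,\infty}$.

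The weighted norms are weakly lower semicontinuous. They are infinite at $x^{\infty,\infty}$ by Theorem~\ref{Thm:General}(iii) and Theorem~\ref{Thm:Equi}, respectively.
\end{proof}

The linear weight in (ii) is critical: by Theorem~\ref{Thm:General}(i), $\n{\omega^px^{N,\infty}}_{L^2}$ is bounded in $N$ for $0\le p<1$.

The example of~\cite{OSW} has $a_n=n$, $c=2$ and a smooth bump $x^0$ supported in $[0.2,1]$. Keep these data and replace the Dirichlet coupling by \eqref{eq:coupling}. Then Corollary~\ref{Cor:Finite} applies. For $N=T=\infty$ we have $\kappa=-u(0)$, and for every $\alpha>0$
\[
\lim_{n\to\infty}n^3E_n^2=\frac{\alpha^{3/2}}{8\pi}\sum_{k\ge1}u_k(0)^2>0 .
\]

\begin{remark}
Exponential decay returns if either the coupling or the cost is changed. Let $T=\infty$, and take Dirichlet coupling with the cost \eqref{eq:cost}, or Neumann coupling with $H^1(\Omega_n)$ in place of $L^2(\Omega_n)$. For $n\ge m$ let $J_n$ be twice the optimal cost of the subsystems beyond $a_n$. Cancelling the inflow at $a_n$ keeps them at rest and leaves the others unchanged. Thus $J_n\le\alpha\n{y_n}^2$ in the first case and $J_n\le\alpha\n{y_n'}^2$ in the second. In both cases $J_n\le\frac\alpha\Delta(J_{n-1}-J_n)$ for $n>m$, that is, $J_n\le\frac{\alpha}{\alpha+\Delta}J_{n-1}$.
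\end{remark}

\section{Conclusions}

Dirichlet and Neumann chains obey the same criterion for domain-uniform stabilizability, but under the $L^2$ cost only the former has exponentially localized optimal solutions. For Neumann coupling, bounded gaps and an infinite horizon, the best uniform rate for compactly supported, piecewise $H^2$ perturbations is $n^{-3/2}$. On the infinite equidistant chain every nonzero such perturbation attains it. We do not know whether irregular access points allow $k>0$ in Theorem~\ref{Thm:General}(iii), and we have not proved the upper bound for finite horizons.

\end{document}
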